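# Better Algorithms for Benign Tabular MDPs: Regret Quadratic in the Perturbation of Costs and Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

In online reinforcement learning, a learner traverses $T$ episodic Markov decision processes (MDPs), sees only her own trajectory in each, and is compared with the best fixed policy in hindsight. When an adversary perturbs the transitions, the best known regret bound for an efficient algorithm is $\tilde O(\sqrt T+C)$, where $C$ is the sum of the sizes of the perturbations. Here $\tilde O$ hides factors polynomial in the size of the MDP and in $\log T$.

We show that in tabular MDPs these sizes can be squared, provided that perturbations of the costs are counted too. Let $Q$ be the quadratic variation of the costs and transitions around a fixed unknown model, and let $Q_P\le Q$ be that of the transitions alone. We give a polynomial time algorithm, which knows none of these quantities, whose regret is $\tilde O(\sqrt T+\min\{C,\sqrt{Q_PQ}\})$ with high probability. Perturbing the whole model by $\alpha$ in every round therefore costs $\alpha^2T$ rather than $\alpha T$. Under the randomized exponential time hypothesis, no polynomial time learner can improve the exponent 2. If the variation and the observation noise are known up to constant factors, the term $\sqrt T$ can also be replaced by the square root of their sum.

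**Keywords:** reinforcement learning, adversarial transitions, quadratic variation, regret minimization

## 1. Introduction

A delivery drone crosses the same valley every day. The wind determines how much energy a maneuver takes, and also where the maneuver leaves the drone. Each day's wind is close to the usual one, but the differences follow no known law. The operator sees only the flight log, and would like to use little more energy than the best fixed control policy would have used. How much should the changes in the wind cost her?

If the wind affected only the energy, this would be a bandit shortest path problem. Hazan and Kale (2011) showed that the regret in that problem, and in bandit linear optimization generally, is $\tilde O(\sqrt Q)$, where $Q$ is the sum of the squared deviations of the costs from their mean. They described a wider goal of obtaining such bounds in every online learning framework. Their bounds have since been sharpened for multi-armed bandits (Bubeck et al., 2018; Wei and Luo, 2018) and extended to the costs of an MDP with fixed transitions (Li et al., 2026a,b).

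Changing transitions are much harder. With fixed transitions, regret $\tilde O(\sqrt T)$ is attainable for arbitrary costs (Zimin and Neu, 2013; Jin et al., 2020). With arbitrary transitions, the problem is computationally hard (Abbasi-Yadkori et al., 2013), and sublinear regret requires exponential dependence on the episode length (Tian et al., 2021). Wang et al. (2026) study this unrestricted problem, and Schlisselberg et al. (2026) study transitions that are only partially adversarial.

The literature on corrupted MDPs instead charges the adversary for the total size of the perturbations (Lykouris et al., 2021; Chen et al., 2021; Wei et al., 2022). The closest result to ours is that of Jin et al. (2023), whose efficient algorithm has regret $\tilde O(\sqrt T+C)$ against the best policy in hindsight. These corruption bounds are all first order: a daily perturbation of size $\alpha$ costs $\alpha T$, even if the costs never change.

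We prove the bound
$$\tilde O\Big(\sqrt T+\min\big\{C,\sqrt{Q_PQ}\big\}\Big)\;\le\;\tilde O\big(\sqrt T+Q\big).$$
Up to the hidden factors it is never worse than the bound of Jin et al. If the transitions move by $\alpha$ and the costs by $\beta\ge\alpha$, it is $\tilde O(\sqrt T+\alpha\beta T)$. For $\alpha=\beta=T^{-1/4}$, the guarantee improves from $\tilde O(T^{3/4})$ to $\tilde O(\sqrt T)$. We also show, under a standard complexity assumption, that efficient learners cannot improve the order of the product $\alpha\beta$. In this sense quadratic variation measures what an efficient learner must pay for a changing model.

For a fixed policy, the first order effects of perturbations around the mean cancel over time. The learner's policy is not fixed, and she faces a further obstacle. To estimate a cost, she divides her observation by the probability of having made it. This probability depends on today's transitions, so her value for it is wrong by about $\alpha$. The resulting bias is $\alpha$ times the cost being estimated.

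We therefore make the relevant costs small. The algorithm estimates Bellman residuals with respect to a value function built from historical data, much as Hazan and Kale estimate deviations from a historical mean. Three facts make this work:

1. The residuals along a trajectory telescope, so the learner's own cost is accounted for exactly, however wrong her probabilities are.
2. There is an almost optimal comparator whose residuals are small, except where the learner has little data. Its bias is a product of two small quantities.
3. A suitable rule for refreshing the historical data confines the exceptions to rarely played actions, where a bonus pays for them.

Several tools are borrowed. Reshaping costs by a value function is due to Ng et al. (1999). Related devices for fixed transitions appear in Jin et al. (2021) and Zhang (2026), and the use of a value function as a control variate is familiar from doubly robust evaluation (Jiang and Li, 2016). Optimism and doubling epochs follow Jaksch et al. (2010). Our parameter tuning adapts the reduction of Jin et al. (2023). The new parts are the refreshing rule, the second order comparison argument, and the lower bound.

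## 2. Preliminaries

The states are arranged in layers $1,\dots,H$, followed by a terminal state. The first layer consists of a single state $s_1$, and every transition leads to the next layer. All nonterminal states have the same set of at least two actions. We write $x=(s,a)$ for a state-action pair and $n$ for the number of pairs, so $H\le n$. Assume $T\ge2$ and let $L=\ln(nT)$. The notation $O()$ hides absolute constants, and $\tilde O()$ also hides polynomials in $n$ and $L$. Unmarked norms are $\ell_1$ norms.

A *model* $M$ assigns to each pair a vector $M(x)=(\ell(x),P(x))$. Here $\ell(x)\in[0,1/H]$ is a mean cost and $P(x)$ is a distribution on the next layer. Any two such vectors are at distance at most 3.

In round $t$ the adversary picks a model $M_t=(\ell_t,P_t)$ and, for each $x$, an observation law with mean $M_t(x)$. These choices may depend on earlier rounds, but not on the randomness of round $t$. The learner then follows a randomized Markov policy $\pi_t$. At each visited pair she receives a fresh observation $y_t(x)$, consisting of the cost she pays, which lies in $[0,1/H]$, and the indicator vector of the next state.

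Let $\mathbf 1_t(x)$ indicate a visit to $x$, let $c_t\in[0,1]$ be the learner's total cost in round $t$, and let $J_t(\pi)$ be the expected cost of $\pi$ in $M_t$. Then
$$\mathrm{Regret}_T=\sum_{t=1}^Tc_t-\min_\pi\sum_{t=1}^TJ_t(\pi).$$
The minimum is over Markov policies. It is attained by a deterministic one, because $J_t$ is affine in each distribution $\pi(\cdot|s)$.

Throughout, $M=(\ell,P)$ is an arbitrary nonrandom *reference model*, unknown to the learner. For an oblivious adversary it may be the mean of $M_1,\dots,M_T$. Define
$$u_t=\max_x\|M_t(x)-M(x)\|,\qquad \varepsilon_t=\max_x\|P_t(x)-P(x)\|\le u_t,$$
$$Q=\sum_tu_t^2,\qquad Q_P=\sum_t\varepsilon_t^2,\qquad C=\sum_t\varepsilon_t,\qquad R=\min\{C,\sqrt{Q_PQ}\}.$$
The total *noise* is $\Xi=\sum_t\max_x\mathbf E\|y_t(x)-M_t(x)\|^2\le9T$, where the expectation is over the observation law of round $t$.

For a vector $y=(\ell,p)$ and a function $V$ on states, write $pV=\sum_{s'}p(s')V(s')$ and $y[V]=\ell+pV$. The latter is linear in $y$, and $|y[V]|\le\|y\|$ when $V$ takes values in $[0,1]$. All functions on states vanish at the terminal state.

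### 2.1 Occupancy Measures

Let $q^{\pi,P}(x)$ be the probability that $\pi$ visits $x$ under transitions $P$. Its entries sum to $H$. For fixed $P$ these vectors form a polytope defined by flow conservation, and a positive point $z$ of the polytope is realized by the policy $\pi(a|s)\propto z(s,a)$ (see Zimin and Neu, 2013).

We use two facts. First, for any function $Z$ on states, telescoping gives
$$\sum_{x=(s,a)}q^{\pi,P}(x)\big(Z(s)-P(x)Z\big)=Z(s_1).\tag{1}$$
Second, for every layer $h$,
$$\sum_{x\text{ in layer }h}|q^{\pi,P}(x)-q^{\pi,P'}(x)|\le\sum_xq^{\pi,P}(x)\,\|P(x)-P'(x)\|.\tag{2}$$
This follows by induction on $h$, since a stochastic matrix does not increase $\ell_1$ distances.

### 2.2 The Logarithmic Barrier with a Bonus

We need a linear optimization algorithm whose regret contains a negative term for coordinates that it has made small. Such terms go back to Agarwal et al. (2017); see also Lee et al. (2020) and Foster et al. (2020).

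Let $\mathcal K\subseteq[\nu,1]^m$ be compact and convex, and let $\Gamma\ge1$. Let $\Psi(z)=-\sum_x\ln z(x)$, with Bregman divergence $D_\Psi$. The procedure BARRIER$(\mathcal K,\Gamma)$ starts at $z_1=\arg\min_{\mathcal K}\Psi$. After receiving a cost vector $f_t$, it sets
$$\rho_t(x)=\max_{t'\le t}\frac1{z_{t'}(x)},\qquad b_t=\Gamma(\rho_t-\rho_{t-1}),\qquad z_{t+1}=\arg\min_{z\in\mathcal K}\big\{\eta\langle z,f_t-b_t\rangle+D_\Psi(z,z_t)\big\},$$
where $\rho_0=0$ and $\eta=1/(8\Gamma)$. As is customary, we count solving this convex program over an explicit polytope as a polynomial time step.

**Lemma 1** *Suppose that $|z_t(x)f_t(x)|\le2$ for all $t,x$. Then for every $\tau$ and every $z\in\mathcal K$,*
$$\sum_{t\le\tau}\langle z_t,f_t\rangle\le\Big\langle z,\sum_{t\le\tau}f_t-\Gamma\rho_\tau\Big\rangle+\frac1{4\Gamma}\sum_{t\le\tau}\sum_x\big(z_t(x)f_t(x)\big)^2+10\Gamma m\Big(1+\ln\frac1\nu\Big).$$

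**Proof** We have $z_t(x)b_t(x)=\Gamma(1-\rho_{t-1}(x)/\rho_t(x))\in[0,\Gamma]$. Using $1-1/r\le\ln r$ for the rounds $t\ge2$, we get $\sum_t\langle z_t,b_t\rangle\le\Gamma m(1+\ln(1/\nu))$.

Put $\theta_x=\eta z_t(x)(f_t(x)-b_t(x))$, which is at least $-1/2$. The optimality condition for $z_{t+1}$ gives
$$\eta\langle z_t-z,f_t-b_t\rangle\le D_\Psi(z,z_t)-D_\Psi(z,z_{t+1})+\sum_x\sup_{r>0}\big\{\theta_x(1-r)-(r-1-\ln r)\big\}.$$
Each supremum equals $\theta_x-\ln(1+\theta_x)$, which is at most
$$\theta_x^2\le2\eta^2\big[(z_t(x)f_t(x))^2+\Gamma z_t(x)b_t(x)\big].$$
Now sum over $t$, divide by $\eta$, and use $D_\Psi(z,z_1)\le m\ln(1/\nu)$ and $\sum_{t\le\tau}b_t=\Gamma\rho_\tau$. ■

## 3. The Main Theorem and Algorithm

**Main result.** We have not tried to optimize the powers of $n$ and $L$.

**Theorem 2** *There is a polynomial time algorithm, given only the layers, the actions and $T$, with the following guarantee. For every adversary and every fixed reference model, with probability at least $1-1/T$,*
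$$\mathrm{Regret}_T=O\Big(Hn^4L^6\sqrt T+Hn^3L^3\min\big\{C,\sqrt{Q_PQ}\big\}\Big).$$

If $\varepsilon_t\le\alpha$ and $u_t\le\alpha^\lambda$ in every round, the regret is $\tilde O(\sqrt T+\alpha^{1+\lambda}T)$. The case $\lambda=1$ includes fixed or stochastic costs. The next theorem shows that the exponent $1+\lambda$ cannot be raised.

**Theorem 3** *Assume that $k$-Clique on $N$-vertex graphs has no randomized algorithm running in time $2^{O(k)}N^{O(1)}$. Fix $c,\gamma>0$ and a rational $\lambda\in[0,1]$. Then no polynomial time learner guarantees, for all $n$, $T$ and $\alpha\in(0,1)$,*
$$\mathbf E[\mathrm{Regret}_T]\le n^c\big(T^{1-\gamma}+\alpha^{1+\lambda+\gamma}\,T\big)$$
*on all oblivious sequences with $\varepsilon_t\le\alpha$ and $u_t\le\alpha^\lambda$. This holds even if the learner knows $M$ and $\alpha$ and may use history-dependent policies.*

The assumption follows from the randomized exponential time hypothesis. Under that hypothesis, the reduction of Chen et al. (2006) rules out time $f(k)N^{o(k)}$ for every computable $f$.

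**Markov games.** Suppose that a player in an episodic Markov game faces opponents whose joint Markov policy in round $t$ is $\omega_t$. Her model is linear in $\omega_t$ at each state. Theorem 2 therefore bounds her regret by $\tilde O(\sqrt T+\sum_t\max_s\|\omega_t(s)-\omega(s)\|^2)$ for any fixed $\omega$. This is $\tilde O(\sqrt T)$ whenever the opponents approach $\omega$ at rate $t^{-1/4}$.

### 3.1 Overview of the Algorithm

The basic algorithm takes two parameters, $U\ge1$ and $B$, which are removed in Section 5. It runs in epochs and keeps two summaries of the past.

The first is a plain empirical estimate $\hat P$ of the transitions. It determines the polytope on which BARRIER runs.

The second is a model $\tilde M$ with confidence radii $e(x)$. It determines an optimistic value function $V$. A plain average can be dominated by a short burst of visits during which the model was unusual. We therefore build $\tilde M$ from importance weighted averages, which give the rounds of an epoch roughly equal weight. A stored estimate is replaced as soon as the current epoch supports one with half its radius.

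---

**Algorithm 1** (input $U,B$)

Let $\varphi(\tau)=\min\{3\tau,\sqrt{U\tau}\}$, $D=18nB$, $\Gamma=32HD$ and $\delta=(nT)^{-12}$. Start with any model $\tilde M$ and with $e(x)=3$ for all $x$. Each epoch proceeds as follows.

1. Let $N(x)$ be the number of visits to $x$ in earlier epochs. Let $\hat P(x)$ be the empirical next-state distribution of these visits, mixed with weight $1/T$ on the uniform distribution over the next layer. If $N(x)=0$, let $\hat P(x)$ be uniform.

2. Let $z^\circ$ be the occupancy measure of the uniform policy under $\hat P$, and let $\mathcal K=\{(1-\delta)q^{\pi,\hat P}+\delta z^\circ:\pi\text{ a policy}\}$.

3. By backward induction, compute
$$V(s)=\max\Big\{0,\ \min_a\big(\tilde M(s,a)[V]-e(s,a)\big)\Big\}.$$

4. Start a new run of BARRIER$(\mathcal K,\Gamma)$. In round $t$, play $\pi_t(a|s)\propto z_t(s,a)$, and for each $x=(s,a)$ return
$$f_t(x)=\frac{\mathbf 1_t(x)}{z_t(x)}\Big(v_t(x)+\frac{v_t(x)^2}{\Gamma}\Big),\qquad\text{where }v_t(x)=y_t(x)[V]-V(s).$$

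5. After each round, let $\tau$ be the number of rounds in the epoch so far. Over these rounds compute
$$\rho(x)=\max_t\frac1{z_t(x)},\qquad W(x)=\sum_t\frac{\mathbf 1_t(x)}{z_t(x)},\qquad Y(x)=\sum_t\frac{\mathbf 1_t(x)\,y_t(x)}{z_t(x)}.$$
End the epoch if some $x$ has been visited $\max\{1,N(x)\}$ times in it, or if some $x$ satisfies
$$e(x)W(x)>2\big(\varphi(\tau)+D\rho(x)\big).\tag{3}$$
For every $x$ satisfying (3), set $\tilde M(x)=Y(x)/W(x)$ and halve $e(x)$.

---

By induction, $0\le V(s)\le(H-h+1)/H$ on layer $h$, so $|v_t(x)|\le1$. Under $\hat P$, every policy reaches every state with probability at least $1/(nT)$. Likewise $z^\circ(x)\ge1/(nT)$, so $\mathcal K\subseteq[(nT)^{-13},1]^n$.

The term $v_t^2/\Gamma$ is a second order correction of the kind used by Hazan and Kale (2008) and Wei and Luo (2018). It cancels the middle term of Lemma 1.

## 4. Analysis

Let $\kappa_0\ge6$ be a sufficiently large absolute constant. Call the parameters $(U,B)$ *valid* if
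$$U\ge Q\qquad\text{and}\qquad B\ge3\min\{C,\sqrt{UQ_P}\}+\kappa_0\,nL\sqrt{U+\Xi}.$$
In this section the adversary may end the game before round $T$. All quantities then refer to the rounds played.

**Theorem 4** *With probability at least $1-(nT)^{-8}$, either $(U,B)$ is not valid or the regret of Algorithm 1 is at most $\Lambda B$, where $\Lambda=O(Hn^3L^2)$.*

If $U$ and $B$ are within constant factors of their smallest valid values, the regret is
$$\tilde O\big(1+\sqrt{Q+\Xi}+R\big),$$
with no polynomial dependence on $T$. On a fixed deterministic network with noiseless costs, $\Xi=R=0$. We then recover the $\tilde O(1+\sqrt Q)$ rate of Hazan and Kale, although our learner sees the cost of each edge that she uses and theirs sees only the total.

**Proof** Assume that the parameters are valid and that the concentration inequalities of Lemma 9 hold. The remaining argument is deterministic. It uses four lemmas, which are proved in Section 4.1.

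Consider the first $\tau$ rounds of an epoch. Until the end of Section 4.1, sums over $t$ range over these rounds unless stated otherwise. Put
$$\sigma=\varphi(\tau)/\tau,\qquad w(x)=\|\hat P(x)-P(x)\|,\qquad\Delta(x)=\sum_t\big(M_t(x)-M(x)\big).$$
By Cauchy–Schwarz, $\|\Delta(x)\|\le\sum_tu_t\le\sigma\tau$. Thus $\sigma$ bounds the average perturbation, and $\sigma\tau$ is the first order quantity that we must avoid paying. The first lemma controls the effect of using the wrong probabilities.

**Lemma 5** *For every pair $x$,*
$$\|Y(x)-W(x)M(x)-\Delta(x)\|\le D\rho(x),\tag{4}$$
$$\sigma\,|W(x)-\tau|\le D\rho(x),\tag{5}$$
$$\sigma\tau\,w(x)\le3D\rho(x).\tag{6}$$

Now let $\tau$ be the full length of the epoch. For $x=(s,a)$, define the residuals
$$g(x)=M(x)[V]-V(s),\qquad g_t(x)=M_t(x)[V]-V(s),$$
and let $\xi(x)=\sum_t(g_t(x)-g(x))=\Delta(x)[V]$, so that $|\xi(x)|\le\sigma\tau$. At each state, fix one minimizing action in step 3, and call the resulting pair *greedy*.

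**Lemma 6** *Every pair satisfies $0\le g(x)\le1$. Every greedy pair satisfies $W(x)g(x)\le4\sigma\tau+5D\rho(x)$.*

We compare both the learner and the best policy with an auxiliary MDP. Let $\bar g(x)=\min\{g(x),4\sigma\}$ if $x$ is greedy, and $\bar g(x)=g(x)$ otherwise. The auxiliary MDP has transitions $P$, costs $F$ and optimal values $Z$, where
$$F(x)=\tau\bar g(x)+\xi(x),\qquad Z(s)=\min_a\{F(s,a)+P(s,a)Z\}.$$
We have $F\ge-\sigma\tau$ everywhere and $F\le5\sigma\tau$ on greedy pairs. Hence on layer $h$,
$$-(H-h+1)\sigma\tau\le Z(s)\le5H\sigma\tau.\tag{7}$$

**Lemma 7** $\ \sum_tc_t\le\tau V(s_1)+Z(s_1)+O(n\Gamma L)$.

**Lemma 8** *For every policy $\pi$,* $\ \sum_tJ_t(\pi)\ge\tau V(s_1)+Z(s_1)-7H^2B$.

The first order quantity $Z(s_1)$ cancels when we subtract these bounds. The regret in the epoch, against any policy, is therefore $O(Hn^2LB)$.

It remains to count the epochs. Each visit count can double $O(L)$ times. Since $W(x)\le T\rho(x)$, condition (3) implies $e(x)>1/T$, so each radius is halved $O(L)$ times. There are thus $O(nL)$ epochs, which proves the theorem. ■

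### 4.1 Proof of Main Lemmas

Write $q_t=q^{\pi_t,P_t}$ for the learner's true occupancy measure, and recall that $z_t=q^{\pi_t,\hat P}$.

Call weights $(a_t)$ on any set of rounds *admissible* if $0\le a_t\le3$ and $\sum a_t^2\le U$. The weights $u_t$ are admissible. So is the constant weight $\varphi(j)/j$ on any $j$ rounds. By validity, all admissible weights satisfy
$$\sum a_t\varepsilon_t\le\min\{3C,\sqrt{UQ_P}\}\le B.\tag{8}$$
The function $\varphi$ is increasing and subadditive, and $\varphi(j)/j$ is nonincreasing and at most 3.

**Proof [Lemma 5]** Let $\mu(x)=\sum_tq_t(x)$. We first show that
$$w(x)\,\varphi(\mu(x))\le16B.\tag{9}$$
If $N(x)\ge1$, then Lemma 9(a) and the definition of $\hat P$ give
$$N(x)w(x)\le\sum_{\text{visits }t\text{ to }x\text{ in earlier epochs}}\varepsilon_t+B+2.$$
Multiplying by $\varphi(N(x))/N(x)$ and applying (8), we get $w(x)\varphi(N(x))\le4B+6\le5B$. If $N(x)=0$, then $w(x)\varphi(1)\le6\le5B$.

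The epoch contains at most $N^+=\max\{1,N(x)\}$ visits to $x$. So Lemma 9(d) gives $\varphi(\mu(x))\le2\varphi(N^+)+3B$. Since $w(x)\le2$, (9) follows.

Next let $d_t=\|q_t-z_t\|_\infty$. By (2), $d_t\le H\varepsilon_t+\langle q_t,w\rangle$. For admissible weights, Cauchy–Schwarz and $q_t(x)\le1$ give $\sum_ta_tq_t(x)\le\varphi(\mu(x))$. Together with (8) and (9), this yields
$$\sum_ta_td_t\le HB+16nB\le17nB.\tag{10}$$

Observe that $|q_t(x)/z_t(x)-1|\le\rho(x)d_t$. By Lemma 9(b), the left side of (4) is at most $\rho(x)(B+\sum_tu_td_t)$. By Lemma 9(c) and $\sigma\le\sqrt{U/\tau}$, the left side of (5) is at most $\rho(x)(B+\sum_t\sigma d_t)$. Both are at most $D\rho(x)$ by (10).

Finally,
$$\tau\le\rho(x)\sum_tz_t(x)\le\rho(x)\Big(\mu(x)+\sum_td_t\Big).$$
Also $\sigma\mu(x)\le\varphi(\mu(x))$, because $\mu(x)\le\tau$. Multiplying the last display by $\sigma w(x)$ and using (9) and (10) gives $\sigma\tau w(x)\le(16B+34nB)\rho(x)\le3D\rho(x)$. ■

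**Proof [Lemma 6]** The inequality $\|\tilde M(x)-M(x)\|\le e(x)$ holds initially. Every update preserves it, because (4) and (3) give
$$\Big\|\frac{Y(x)}{W(x)}-M(x)\Big\|\le\frac{\varphi(\tau)+D\rho(x)}{W(x)}<\frac{e(x)}2.$$
Hence, for every $x=(s,a)$, both terms in the maximum defining $V(s)$ are at most $M(x)[V]\le1$. This proves $0\le g(x)\le1$. If $x$ is greedy, then $V(s)\ge M(x)[V]-2e(x)$, so $g(x)\le2e(x)$.

Condition (3) did not hold before the last round of the epoch, and that round adds at most $\rho(x)$ to $W(x)$. The radius used during the epoch therefore satisfies $e(x)W(x)\le2\sigma\tau+(2D+3)\rho(x)$. Multiply by 2 and use $D\ge6$. ■

**Proof [Lemma 7]** The residuals along a trajectory telescope, so
$$\langle z_t,f_t\rangle=c_t-V(s_1)+\frac1\Gamma\sum_x\mathbf 1_t(x)v_t(x)^2.$$
Moreover, $|z_t(x)f_t(x)|\le2\cdot\mathbf 1_t(x)|v_t(x)|\le2$. Let $G=\sum_tf_t$. Lemma 1 now gives, for every $z\in\mathcal K$,
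$$\sum_tc_t-\tau V(s_1)\le\langle z,G-\Gamma\rho\rangle+O(n\Gamma L).\tag{11}$$

Let $\pi'$ be a deterministic policy that attains the minimum defining $Z$ at every state. We claim that each pair $x=(s,\pi'(s))$ satisfies
$$G(x)\le F(x)+17HD\rho(x).\tag{12}$$
We omit the argument $x$ while proving this. Since $v_t=g+(y_t-M)[V]$, inequality (4) and Lemma 9(e) give
$$G\le Wg+\xi+D\rho+\frac{2Wg^2+2B^2\rho}{\Gamma}.\tag{13}$$

By the choice of $\pi'$ we have $F=Z(s)-PZ$, which is at most $(6H-1)\sigma\tau$ by (7). Hence $\bar g\le6H\sigma$, and (5) yields
$$W\bar g\le\tau\bar g+6HD\rho.$$
If $g\ne\bar g$, then the pair is greedy and $\bar g=4\sigma$. In that case Lemma 6 and (5) give
$$W(g-\bar g)\le(4\sigma\tau+5D\rho)-(4\sigma\tau-4D\rho)=9D\rho.$$
So in all cases $Wg\le\tau\bar g+15HD\rho$.

For the quadratic term, use $0\le\bar g\le g\le1$ and $\sigma^2\tau\le U$:
$$Wg^2\le W\bar g^2+2W(g-\bar g)\le\tau\bar g^2+24HD\rho\le36H^2U+24HD\rho.$$
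Validity gives $36H^2U\le B^2$, and $\rho\ge1$. The fraction in (13) is therefore at most $(4B^2+48HD)\rho/\Gamma\le D\rho$. This proves (12).

Let $z'=q^{\pi',\hat P}$. Applying (1) to $\hat P$, and then (7) and (6), we get
$$\langle z',F\rangle=Z(s_1)+\sum_xz'(x)\big(\hat P(x)-P(x)\big)Z\le Z(s_1)+15HD\langle z',\rho\rangle.$$
Since $\Gamma=32HD$, this and (12) imply $\langle z',G-\Gamma\rho\rangle\le Z(s_1)$.

Finally, take $z=(1-\delta)z'+\delta z^\circ$ in (11). Lemma 9(f) gives $G\le2W\le2/\delta$, so $\delta\langle z^\circ,G\rangle\le2H$. By (7), $-\delta Z(s_1)\le3\delta HT\le1$. Thus $\langle z,G-\Gamma\rho\rangle\le Z(s_1)+2H+1$. ■

**Proof [Lemma 8]** Write $q_t^\pi=q^{\pi,P_t}$. By (1), $J_t(\pi)=V(s_1)+\langle q_t^\pi,g_t\rangle$. Put $r_t=g_t-g-\xi/\tau$. Since $g\ge\bar g$, we have
$$g_t\ge F/\tau+r_t,\qquad\sum_tr_t=0,\qquad\|r_t\|_\infty\le u_t+\sigma.$$
By (2), $\|q_t^\pi-q^{\pi,P}\|\le H^2\varepsilon_t$. Using (8), we obtain
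$$\sum_t\langle q_t^\pi,r_t\rangle=\sum_t\langle q_t^\pi-q^{\pi,P},r_t\rangle\ge-H^2\sum_t\varepsilon_t(u_t+\sigma)\ge-2H^2B.$$

For the other term, the definition of $Z$ and (7) give, for every $x=(s,a)$,
$$F(x)\ge Z(s)-P(x)Z\ge Z(s)-P_t(x)Z-5H\sigma\tau\varepsilon_t.$$
Applying (1) to $P_t$, and then (8),
$$\frac1\tau\sum_t\langle q_t^\pi,F\rangle\ge Z(s_1)-5H^2\sum_t\sigma\varepsilon_t\ge Z(s_1)-5H^2B.$$
Adding the two bounds proves the lemma. ■

### 4.2 Auxiliary Lemmas

We use two standard consequences of the inequality of Freedman (1975). Each fails with probability at most $(nT)^{-20}$.

* **(F1)** Suppose martingale differences are bounded by $b$ and their conditional variances sum to at most $b^2\omega$, where $\omega\ge1$ is fixed. Then their sum has absolute value $O(bL\sqrt\omega)$.
* **(F2)** For adapted variables in $[0,b]$, their sum and the sum of their conditional means are each at most twice the other plus $O(bL)$.

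**Lemma 9** *With probability at least $1-(nT)^{-8}$, either $(U,B)$ is not valid or the following hold for every pair $x$ and every interval $I$ of rounds. The argument $x$ is omitted, sums are over $I$, and $\rho=\max_{t\in I}1/z_t$.*

(a) $\big\|\sum\mathbf 1_t(y_t-M_t)\big\|\le B$.

(b) $\big\|\sum[\mathbf 1_t(y_t-M)-q_t(M_t-M)]/z_t\big\|\le B\rho$.

(c) $\big|\sum(\mathbf 1_t-q_t)/z_t\big|\le B\rho\sqrt{|I|/U}$.

(d) $\sum q_t\le2\sum\mathbf 1_t+B$.

(e) $\sum\mathbf 1_t\|y_t-M\|^2\le B^2$.

(f) $\sum\mathbf 1_t/z_t\le1/\delta$.

**Proof** Let $\Omega=(B/(\kappa_0nL))^2$. We may assume $\Omega\ge U\ge1$, since otherwise the parameters are never valid. Stop the game just before any round that would make $Q+\Xi$ exceed $\Omega$. This is decided before the trajectory is drawn, and it does not happen if the parameters are valid. We condition throughout on the past and on the adversary's current choice.

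The summands in (a), (b) and (c) are martingale differences. For (a), apply (F1) to each of the at most $n+1$ coordinates. This gives the bound $O(nL\sqrt\Omega)$.

For (b) and (c), fix $j\ge0$ and retain only the rounds with $1/z_t\le2^j$. The differences are then $O(2^j)$. Their conditional variances sum to $O(4^j\Omega)$ per coordinate in (b), and to $O(4^j|I|)$ in (c). So (F1) bounds the sums by $O(2^jnL\sqrt\Omega)$ and $O(2^jL\sqrt{|I|})$. Only $O(L)$ values of $j$ are needed, and the one with $\rho\le2^j<2\rho$ retains all of $I$.

Parts (d) and (e) follow from (F2). In (e), the conditional means sum to at most $2\Omega$. For large $\kappa_0$, all these bounds are at most those claimed.

For (f), the action probability cancels in the ratio $q_t/z_t$. What remains is a ratio of state probabilities, which is at most $nT$. The sum over all rounds therefore has mean at most $nT^2$, and Markov's inequality applies. A union bound finishes the proof. ■

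## 5. Tuning the Parameters: Proof of Theorem 2

The learner cannot observe $Q$, $Q_P$ or $C$, so we run a master algorithm over guesses. As in Jin et al. (2023), each guess keeps a separate copy of the basic algorithm for each dyadic sampling rate. A copy that sees a small fraction of the rounds also sees only that fraction of the variation.

We may assume that $T\ge L$ and that $nT$ exceeds a large constant, since otherwise the theorem follows from $\mathrm{Regret}_T\le T$.

A *guess* $i=(U,\hat R)$ is a pair of powers of two in $[1,18T]$. There are $m=O(L^2)$ guesses. For each level $j\ge0$, copy $(i,j)$ is an instance of Algorithm 1 with parameters
$$U_{ij}=2^{1-j}U+\kappa_1L,\qquad B_{ij}=6\cdot2^{-j}\hat R+B_0,\qquad\text{where }B_0=\kappa_2\,nL\sqrt T.$$
Here $\kappa_1$, and then $\kappa_2$, are sufficiently large absolute constants.

The master runs BARRIER with parameter $\Gamma_0=4(\Lambda+1)B_0$ on the distributions over guesses whose entries are all at least $\delta/m$. Let $p_t$ be its current point, and let $j_t(i)=\lceil\log_2(1/p_t(i))\rceil=O(L)$. In round $t$ the master does the following.

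1. Draw $i_t\sim p_t$ and let $j=j_t(i_t)$.
2. With probability $2^{-j}/p_t(i_t)$, *assign* the round to copy $(i_t,j)$.
3. Play the current policy of that copy. Show it the trajectory only if the round was assigned to it. A copy ignores all other rounds.
4. Give BARRIER the cost vector $f_t(i)=c_t\mathbf 1[i_t=i]/p_t(i)$.

Let $\chi_t^{ij}$ indicate that round $t$ is assigned to copy $(i,j)$. Its conditional mean is exactly $2^{-j}\mathbf 1[j_t(i)=j]$.

### 5.1 Analysis

With probability at least $1-1/T$, the following four statements hold for all $O(L^3)$ copies.

First, the conclusion of Theorem 4 holds on the rounds assigned to the copy. The theorem applies because a round is assigned before its trajectory is drawn, so the copy faces an adaptive adversary.

Second, by (F2), the values $Q'$, $Q_P'$ and $C'$ of the variation measures on these rounds satisfy
$$Q'\le2^{1-j}Q+\kappa_1L,\qquad Q_P'\le2^{1-j}Q_P+\kappa_1L,\qquad C'\le2^{1-j}C+\kappa_1L.\tag{14}$$

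Third, for every deterministic Markov policy $\pi$,
$$\sum_{t:\,j_t(i)=j}\Big[2^{-j}\big(f_t(i)-J_t(\pi)\big)-\chi_t^{ij}\big(c_t-J_t(\pi)\big)\Big]\le B_0.\tag{15}$$
Indeed, the summands are martingale differences bounded by 2, and there are at most $2^n$ such policies. Azuma's inequality and a union bound give a deviation of $O(\sqrt{T(n+L)})$.

Fourth, $\sum_tf_t(i)\le1/\delta$, by Markov's inequality.

Now consider the guess $i=(U,\hat R)$ in which $U$ and $\hat R$ are the smallest powers of two with
$$U\ge\max\{1,Q\},\qquad\hat R\ge\max\big\{1,\min\{C,\sqrt{UQ_P}\}\big\}.$$
Since $Q_P\le Q$, we have $\hat R=O(1+R)$.

Every copy of this guess has valid parameters. To see this, note that (14) gives $Q'\le U_{ij}$ and $U_{ij}Q_P'\le4^{1-j}UQ_P+O(TL)$. Consequently
$$\min\Big\{C',\sqrt{U_{ij}Q_P'}\Big\}\le2^{1-j}\hat R+O(\sqrt{TL}).$$
Both $U_{ij}$ and the noise are $O(T)$, so $B_0$ covers the remaining terms in the definition of validity.

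Theorem 4 and (15) therefore give
$$\sum_{t:\,j_t(i)=j}\big(f_t(i)-J_t(\pi)\big)\le2^j(\Lambda B_{ij}+B_0)=6\Lambda\hat R+2^j(\Lambda+1)B_0.$$
Let $\rho(i)=\max_t1/p_t(i)$. Every level used by guess $i$ has $2^j<2\rho(i)$, so these values of $2^j$ sum to at most $4\rho(i)$. Summing over the levels used,
$$\sum_tf_t(i)-\Gamma_0\rho(i)\le\sum_tJ_t(\pi)+O(L\Lambda\hat R).$$

Apply Lemma 1 with the comparator that puts weight $1-\delta$ on $i$ and spreads weight $\delta$ uniformly. By the fourth statement, the uniform part contributes at most 1. Since $\langle p_t,f_t\rangle=c_t$, we conclude that
$$\sum_tc_t-\sum_tJ_t(\pi)\le O(L\Lambda\hat R)+1+\frac T{4\Gamma_0}+O(m\Gamma_0L)=O\big(Hn^3L^3R+Hn^4L^6\sqrt T\big).$$

Each round requires a constant number of convex programs and at most one backward induction. This completes the proof of Theorem 2. ■

## 6. The Exponent Is Optimal: Proof of Theorem 3

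Suppose that a learner with the stated guarantee exists. We use it to find a $k$-clique in a graph on $N\ge k\ge2$ vertices. Write $a\not\sim a'$ if two vertices are equal or nonadjacent, and let $\beta=\alpha^\lambda\ge\alpha$.

**The reference model.** Let $H=k$, and let the actions be the vertices. A state in layer $h$ is a string of signs $(b_1,\dots,b_{h-1})$, so $n=(2^k-1)N$. In $M$, every step costs $1/(2k)$, and every step before the last appends a uniformly random sign.

**The perturbations.** Independently for each round, draw a pair of layers $i<j$, a vertex $v$ and a sign $\zeta$, all uniformly. The model $M_t$ differs from $M$ in two places:

* In layer $i$, action $v$ appends the sign $b$ with probability $(1+\alpha\zeta b)/2$.
* In layer $j$, action $a$ costs $(1+\beta\zeta b_i\mathbf 1[a\not\sim v])/(2k)$.

Costs are observed without noise. The sequence is oblivious, and it satisfies $\varepsilon_t\le\alpha$ and $u_t\le\beta$.

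**The expected cost.** Fix the learner's state at the start of a round. Let $\mathbf E_0$ denote expectation when she plays this round in $M$, and let $a_1,\dots,a_k$ be her actions.

She observes no altered cost before choosing $a_j$. Given $(i,j,v,\zeta)$, her true history up to $a_j$ therefore has density $1+\alpha\zeta b_i\mathbf 1[a_i=v]$ with respect to its law in $M$. Her expected cost is
$$\frac12+\frac\beta{2k}\,\mathbf E_0\Big[\big(1+\alpha\zeta b_i\mathbf 1[a_i=v]\big)\,\zeta b_i\,\mathbf 1[a_j\not\sim v]\Big].$$
Averaging over $\zeta$ removes the first order term. Averaging over $v$ and $(i,j)$ then leaves
$$\frac12+\frac{\alpha\beta}{Nk^2(k-1)}\;\mathbf E_0\big[\#\{i<j:\ a_i\not\sim a_j\}\big].\tag{16}$$

**The reduction.** Simulate the learner for $T$ rounds. Before each round, also run a copy of her current state for one episode in $M$, and test whether its actions form a $k$-clique. Accept if any test succeeds. A graph without a $k$-clique is never accepted.

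Suppose that the graph has a $k$-clique. By (16), the Markov policy that plays its vertices in order has expected cost $1/2$ per round. Let $p_t$ be the probability that test $t$ succeeds, and let $\theta=\alpha\beta/(Nk^3)$. Then (16) gives
$$\mathbf E[\mathrm{Regret}_T]\ge\theta\sum_{t=1}^T(1-p_t).$$

Choose $\alpha$ so that $\alpha$ and $\beta$ are powers of two and $n^c\alpha^\gamma\le1/(4Nk^3)$. Then choose $T$ so that $n^cT^{-\gamma}\le\theta/4$. Both $1/\alpha$ and $T$ can be taken polynomial in $n$.

The assumed guarantee bounds the expected regret by $\theta T/2$, so some $p_t$ is at least $1/2$. The reduction thus accepts with probability at least $1/2$. It runs in time $n^{O(1)}=2^{O(k)}N^{O(1)}$, contradicting the assumption. ■

## 7. Conclusions and Open Problems

In a tabular MDP, an efficient learner can pay for the product of two perturbations: that of the transitions and that of the whole model. When the two are comparable, the product is the quadratic variation. Under the randomized exponential time hypothesis its exponent cannot be improved. In particular, the $\tilde O(\sqrt Q)$ bound for linear bandits has no efficient counterpart for changing transitions, even with an added $\sqrt T$ term.

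Several questions remain.

1. Theorem 4 avoids the term $\sqrt T$ but needs valid parameters. Can the same bound be obtained without them?
2. Does Theorem 2 hold when the learner sees her trajectory and its total cost, but not the costs of the individual steps?
3. What is the best dependence on $n$ and $H$? In linear MDPs, can $n$ be replaced by the feature dimension?
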